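# Global convergence of Riemannian trust regions with finite-difference Hessians follows from one induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boumal proved that the Riemannian trust-region method (RTR) drives the gradient to zero even if the Hessian is replaced by a nonlinear finite-difference approximation. That proof rests on the classical two-stage analysis of trust regions: one first shows that a subsequence of the gradients vanishes, then a separate argument extends this to the whole sequence.

We prove the same theorem, for the same algorithm and under the same assumptions, without the second stage. A two-case induction bounds the radius from below in terms of the *current* gradient, and a telescoping sum concludes. The proof quotes no convergence result. It also shows that the squared gradient norms are summable over accepted steps.

## 1 Introduction

Riemannian trust regions (RTR) [1, 2] are a standard way to minimize a differentiable function $f$ on a finite-dimensional Riemannian manifold $\mathcal M$. The method is *globally convergent* if the gradients $g_k := \operatorname{grad} f(x_k)$ at its iterates tend to zero from any starting point. Boumal [3] showed that this property survives when the Hessian is approximated by a difference of gradients. We give a simpler proof of that theorem.

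Iteration $k$ works with a *model* of $f$ on a *trust region* of radius $\Delta_k$ in the tangent space $\mathrm T_{x_k}\mathcal M$:

$$m_k(\eta) := f(x_k) + \langle \eta, g_k\rangle + \tfrac12 \langle \eta, H_k[\eta]\rangle, \qquad \|\eta\|_{P_k^{-1}} \le \Delta_k. \tag{1}$$

Here $\langle\cdot,\cdot\rangle$ is the Riemannian metric (we omit base points), $P_k$ is a symmetric positive definite preconditioner, and $\|\eta\|_A^2 := \langle \eta, A\eta\rangle$. The map $H_k$ from $\mathrm T_{x_k}\mathcal M$ to itself stands in for the Hessian. It need only be *radially linear*:

$$H_k[a\eta] = aH_k[\eta] \quad\text{for all } \eta \text{ and all } a \ge 0. \tag{2}$$

Steps are mapped to $\mathcal M$ by a *retraction*: a smooth map $(x,\eta)\mapsto \mathrm{Retr}_x\eta$ such that the curve $t \mapsto \mathrm{Retr}_x t\eta$ starts at $x$ with velocity $\eta$. Algorithms 1 and 2 restate the method of [3]. The second one is the Steihaug–Toint truncated conjugate-gradient method (tCG) with Boumal's safeguard.

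> **Algorithm 1 (RTR).** Fix $x_0 \in \mathcal M$, $0<\Delta_0\le\bar\Delta$ and $0<\rho'<1/4$. For $k = 0,1,\dots$:
>
> 1. If $g_k = 0$, stop (the iterates are then regarded as constant). Otherwise, get $\eta_k$ from Algorithm 2 and let
> $$\rho_k = \frac{f(x_k) - f(\mathrm{Retr}_{x_k}\eta_k)}{m_k(0)-m_k(\eta_k)}.$$
> 2. If $\rho_k<1/4$, let $\Delta_{k+1} = \Delta_k/4$. If $\rho_k>3/4$ and tCG hit the boundary, let $\Delta_{k+1} = \min(2\Delta_k,\bar\Delta)$. Otherwise, let $\Delta_{k+1}=\Delta_k$.
> 3. If $\rho_k>\rho'$, *accept*: $x_{k+1} = \mathrm{Retr}_{x_k}\eta_k$. Otherwise, *reject*: $x_{k+1}=x_k$.

> **Algorithm 2 (modified tCG, index $k$ omitted).** Fix $\theta,\kappa>0$ and $J \ge 1$. Let $\eta^0=0$, $r_0=g$ and $\delta_0=-Pg$. For passes $j=0,\dots,J-1$:
>
> 1. Let $\kappa_j=\langle\delta_j,H[\delta_j]\rangle$ and, if $\kappa_j>0$, let $a_j=\|r_j\|_P^2/\kappa_j$.
> 2. If $\kappa_j>0$ and $\|\eta^j+a_j\delta_j\|_{P^{-1}}<\Delta$, let $\eta^{j+1}=\eta^j+a_j\delta_j$. Otherwise, tCG *hits the boundary*: $\eta^{j+1}=\eta^j+\tau\delta_j$, with $\tau>0$ such that $\|\eta^{j+1}\|_{P^{-1}}=\Delta$.
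> 3. *Safeguard:* if $m(\eta^{j+1})\ge m(\eta^j)$, return $\eta^j$.
> 4. If the boundary was hit, return $\eta^{j+1}$.
> 5. Let $r_{j+1}=r_j+a_jH[\delta_j]$. If $\|r_{j+1}\|\le\|g\|\min(\|g\|^\theta,\kappa)$ or $j=J-1$, return $\eta^{j+1}$.
> 6. Let $\delta_{j+1}=-Pr_{j+1}+(\|r_{j+1}\|_P^2/\|r_j\|_P^2)\,\delta_j$.

*RTR-FD* is this method with $H_k = H_k^{\mathrm{FD}}$, where $H_k^{\mathrm{FD}}[0]=0$ and, for a fixed $\alpha>0$,

$$H_k^{\mathrm{FD}}[\eta]=\frac{\|\eta\|}{\alpha}\Big(\mathrm{Transp}_{x_k\leftarrow y}\operatorname{grad}f(y)-g_k\Big),\qquad y=\mathrm{Retr}_{x_k}\frac{\alpha\eta}{\|\eta\|}. \tag{3}$$

The *transporter* $\mathrm{Transp}_{x\leftarrow y}\colon \mathrm T_y\mathcal M\to\mathrm T_x\mathcal M$ is a linear map, continuous in $(x,y)$, which is the identity if $x=y$.

To prove that RTR-FD is globally convergent, Boumal bounds $H_k^{\mathrm{FD}}$, checks that tCG decreases the model enough, and then refers to the proofs of [2, Thms. 7.4.2 and 7.4.4]. These have two stages, which go back to Powell and to Thomas respectively. The first assumes that the gradients stay away from zero, bounds the radii from below and reaches a contradiction, so that $\liminf\|g_k\|=0$. The second follows the iterates from a large gradient to a later small one, and compares the distance traveled with the decrease of $f$. The same plan is used in [7, § 6.4], [10, Thms. 4.5–4.6], [4, § 6.4] and, recently, [11]. The second stage is needed because the available bounds on $\Delta_k$ involve a fixed tolerance [5] or the *smallest gradient seen so far* [6, 11]. Such bounds say little once a single gradient has been small.

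We show that RTR in fact satisfies

$$\Delta_k\ \ge\ c\,\min(1,\|g_k\|)\quad\text{for all } k, \tag{4}$$

with a constant $c>0$. The reason is that a radius which is small relative to the gradient gets doubled, and the gradient norm cannot more than double over so short a step. Given (4), the telescoping sum of the first stage yields the full limit, and the second stage disappears.

The closest earlier arguments are those of Curtis, Lubberts and Robinson [8] and of Rieussec and Bastin [12, Cor. 3.3]. They too reach the limit directly, by telescoping, but for a different algorithm: the radius is *defined* as a multiple of $\|g_k\|$, as proposed by Fan and Yuan [9]. The conclusion of [8] names the obstacle for the traditional update, namely, that the gradient may become too large relative to the radius after a successful step. Inequality (4) rules this out for RTR. We are not aware of an earlier proof of it for the traditional update. The other estimates in Section 2, (8) and (10), are classical (see [7, Ch. 6]), and we prove them in full.

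Theorems 1 and 2 below contain Theorems 2 and 3 of [3]. Section 4 is a supplement, which these proofs do not use.

## 2 Global convergence from a lower bound on the radius

The assumptions are those of [3], with the same numbering. We write $\mathrm{dist}$ for the Riemannian distance and $\mathrm{PTransp}_{x\leftarrow y}$ for parallel transport along the minimizing geodesic, which is an isometry.

**Assumption 1** *The injectivity radius $i(\mathcal M)$ is positive.*

**Assumption 2** *There are $\beta_1,\beta_{RL},\delta_{RL}>0$ with the following two properties. If $\mathrm{dist}(x,y)<i(\mathcal M)$, then*

$$\|\mathrm{PTransp}_{x\leftarrow y}\operatorname{grad}f(y)-\operatorname{grad}f(x)\|\le\beta_1\,\mathrm{dist}(x,y).$$

*For every $x$ and every unit vector $\xi\in\mathrm T_x\mathcal M$, the function $\phi(t)=f(\mathrm{Retr}_x t\xi)$ obeys $|\phi'(t)-\phi'(0)|\le\beta_{RL}\,t$ for $0\le t<\delta_{RL}$.*

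**Assumption 3** *The infimum of $f$ is finite.*

**Assumption 4** *Each $H_k$ obeys* (2)*, and there is $\beta$ such that $\|H_k[\eta]\|\le\beta\|\eta\|$ for all $k$ and $\eta$.*

**Assumption 5** *The operators $P_k$ and $P_k^{-1}$ are uniformly bounded. That is, for some $p\ge1$, all their eigenvalues lie in $[p^{-2},p^2]$.*

**Assumption 6** *For some $\mu,\delta_\mu>0$, we have $\mathrm{dist}(x,\mathrm{Retr}_x\eta)\le\|\eta\|/\mu$ whenever $\|\eta\|\le\delta_\mu$.*

**Theorem 1.** *If Assumptions 1–6 hold, the iterates of Algorithms 1–2 satisfy $\lim_{k\to\infty}\|g_k\|=0$. Moreover, the sum of $\|g_k\|^2$ over accepted steps is finite.*

*Proof.* We may assume that no $g_k$ is zero. Let $L=\max(\beta,\beta_{RL},\beta_1/\mu)$ and fix $0<R<\min(\delta_{RL},\delta_\mu,\mu\, i(\mathcal M))$. For $\|\eta\|\le R$,

$$f(\mathrm{Retr}_{x_k}\eta)-m_k(\eta)\le \tfrac12(\beta_{RL}+\beta)\|\eta\|^2\le L\|\eta\|^2, \tag{5}$$

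$$\big|\,\|\operatorname{grad}f(\mathrm{Retr}_{x_k}\eta)\|-\|g_k\|\,\big|\le L\|\eta\|. \tag{6}$$

For (5), integrate the second part of Assumption 2 and use Assumption 4. For (6), combine the first part with Assumption 6. We will compare the radius with the threshold

$$\gamma_k:=\min\Big(\frac{\Delta_0}{2},\ \frac Rp,\ \frac{\|g_k\|}{10Lp^3}\Big). \tag{7}$$

**Step 1: tCG hits the boundary if $\Delta_k\le\gamma_k$, and in all cases**

$$\|\eta_k\|\le p\Delta_k,\qquad m_k(0)-m_k(\eta_k)\ge\frac{\|g_k\|}{2p}\min(\Delta_k,\gamma_k). \tag{8}$$

The first inequality holds because all tCG iterates lie in the trust region. For the rest, we compute pass $j=0$. Let

$$s=\|g_k\|_{P_k},\qquad u=-P_kg_k/s,\qquad h=\langle u,H_k[u]\rangle.$$

Then $\|u\|_{P_k^{-1}}=1$, $s\ge\|g_k\|/p$ and $h\le Lp^2$, so that $h\gamma_k\le s$. Also, $\delta_0=su$ and $\kappa_0=s^2h$ by (2). Hence $\eta^1=tu$, with $t$ determined as follows.

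- If $h\Delta_k\le s$, which is the case when $\Delta_k\le\gamma_k$, then tCG hits the boundary and $t=\Delta_k$.
- Otherwise, $h>0$ and $t=s/h\ge\gamma_k$.

Either way $ht\le s$, so $m_k(0)-m_k(\eta^1)=ts-\frac12t^2h\ge\frac12ts>0$. The safeguard ensures $m_k(\eta_k)\le m_k(\eta^1)$, and (8) follows.

**Step 2: $\gamma_k\le8\Delta_k$ for all $k$.** This gives (4). First note that

$$\gamma_{k+1}\le\gamma_k+\Delta_k. \tag{9}$$

This is trivial if $\Delta_k\ge R/p$. Otherwise $\|\eta_k\|\le R$, so $\|g_{k+1}\|\le\|g_k\|+Lp\Delta_k$ by (6), and (9) follows from (7).

We now argue by induction, starting from $\gamma_0\le\Delta_0$. Assume $\gamma_k\le8\Delta_k$.

If $\Delta_k>\gamma_k$, then (9) gives $\gamma_{k+1}\le2\Delta_k\le8\Delta_{k+1}$, since the radius shrinks by a factor of at most 4.

If $\Delta_k\le\gamma_k$, then $\|\eta_k\|\le R$, so (5) and (8) give

$$1-\rho_k=\frac{f(\mathrm{Retr}_{x_k}\eta_k)-m_k(\eta_k)}{m_k(0)-m_k(\eta_k)}\le\frac{2Lp^3\Delta_k}{\|g_k\|}\le\frac15. \tag{10}$$

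Furthermore, tCG hit the boundary and $2\Delta_k\le\Delta_0\le\bar\Delta$. The radius is therefore doubled, and (9) gives $\gamma_{k+1}\le2\gamma_k\le16\Delta_k=8\Delta_{k+1}$.

**Step 3: summation.** By (8) and Step 2, an accepted step lowers $f$ by at least $\rho'\|g_k\|\gamma_k/(16p)$. Therefore,

$$\sum_{k\text{ accepted}}\|g_k\|\gamma_k\ \le\ \frac{16p}{\rho'}\big(f(x_0)-\inf f\big)\ <\ \infty. \tag{11}$$

A rejection leaves $g_k$ and $\gamma_k>0$ unchanged and divides the radius by 4. By Step 2, every run of rejections thus ends with an accepted step, at the same gradient. So (11) implies $\|g_k\|\gamma_k\to0$ along the whole sequence, which by (7) means $\|g_k\|\to0$. Finally, $\gamma_k=\|g_k\|/(10Lp^3)$ for large $k$, so (11) also gives the summability. □

## 3 Finite differences satisfy Assumption 4

Two more assumptions from [3] control the terms of (3).

**Assumption 7** *For some $\mu',\delta_{\mu'}>0$, the operator norm of $\mathrm{Transp}_{x\leftarrow y}$ is at most $\mu'$ whenever $\mathrm{dist}(x,y)\le\delta_{\mu'}$.*

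**Assumption 8** *For some $\beta_2,\delta_{\beta_2}>0$, we have $\|\operatorname{grad}f(y)\|\le\beta_2$ whenever $f(x)\le f(x_0)$ and $\mathrm{dist}(x,y)\le\delta_{\beta_2}$.*

The main theorem of [3] now follows from the same triangle inequality that is used there.

**Theorem 2.** *Let Assumptions 1–3 and 5–8 hold, and let $0<\alpha<\min(\delta_\mu,\mu\delta_{\mu'},\mu\delta_{\beta_2})$. Then the maps $H_k^{\mathrm{FD}}$ fulfill Assumption 4, and the iterates of RTR-FD satisfy*

$$\lim_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0.$$

*Proof.* The point $y$ in (3) depends only on the direction of $\eta$, so (2) holds. By Assumption 6, $\mathrm{dist}(x_k,y)\le\alpha/\mu<\min(\delta_{\mu'},\delta_{\beta_2})$. Hence, if $f(x_k)\le f(x_0)$, Assumptions 7 and 8 give

$$\|H_k^{\mathrm{FD}}[\eta]\|\le\beta\|\eta\|,\qquad\text{with }\beta:=\frac{(1+\mu')\beta_2}{\alpha}.$$

Step 1 then applies to iteration $k$, so the model decrease is positive and $f(x_{k+1})\le f(x_k)\le f(x_0)$. The bound thus holds for all $k$, and Theorem 1 applies. □

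## 4 A technical point about inexact computations in tCG

The implementation described in [3, § 4] saves work by obtaining model values and $P^{-1}$-norms from recurrences designed for linear $H$. For nonlinear $H$, the predicted decrease may then be wrong, and the step may leave the trust region. In [3], the first shortcut is justified under extra conditions that are left unproved, and the second only empirically.

Both shortcuts are exact in pass $j=0$, where they reduce to $H[\tau\delta_0]=\tau H[\delta_0]$ for $\tau>0$ and to $\|\delta_0\|_{P^{-1}}=\|g\|_P$. This is enough for convergence. Since (9) may fail, we replace Step 2 with a monotone quantity. It can be seen as a one-step form of the estimate in the proof of [10, Thm. 4.6].

**Theorem 3.** *Suppose that, in passes $j\ge1$ of Algorithm 2, the value $m(\eta^{j+1})$ and the $P^{-1}$-norms are computed with arbitrary errors. Suppose that each model value is computed once, and used both in the safeguard and in $\rho_k$. Then $\|g_k\|\to0$ still holds under the assumptions of Theorem 1 or of Theorem 2.*

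*Proof.* Again assume that no $g_k$ is zero. Pass $0$ is exact, so the safeguard ensures the second inequality in (8) for the computed decrease. In particular, the verification of Assumption 4 in Theorem 2 is unaffected. If $\Delta_k\le\gamma_k$, tCG returns in pass $0$, so $\|\eta_k\|\le p\Delta_k\le R$ and (10) holds.

We have $\gamma_k-\gamma_{k+1}\le\min(\Delta_k,\gamma_k)$: this is trivial if $\Delta_k>\gamma_k$, and follows from (6) otherwise. Since $\|g_k\|/(2p)\ge2L\gamma_k$, every accepted step satisfies

$$f(x_k)-f(x_{k+1})\ \ge\ 2\rho'L\,\gamma_k\min(\Delta_k,\gamma_k)\ \ge\ 2\rho'L\,\gamma_k(\gamma_k-\gamma_{k+1})\ \ge\ \rho'L\,(\gamma_k^2-\gamma_{k+1}^2).$$

Thus both $f(x_k)$ and $f(x_k)-\rho'L\gamma_k^2$ are nonincreasing. Both are bounded below, so $\gamma_k$ converges.

Suppose the limit is positive, so that $\varepsilon:=\inf_k\gamma_k>0$. By (10), the radius shrinks only when it exceeds $\varepsilon$. As $\Delta_0\ge\varepsilon$, we get $\Delta_k\ge\varepsilon/4$ for all $k$. Infinitely many steps are then accepted, and each lowers $f$ by at least $\rho'L\varepsilon^2/2$. This contradicts Assumption 3. Hence $\gamma_k\to0$, that is, $\|g_k\|\to0$. □

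## 5 Conclusion

The global convergence of RTR-FD comes down to the first pass of tCG and to the invariant $\gamma_k\le8\Delta_k$. The invariant also shows that, over the entire run, only $O(1/\varepsilon^2)$ distinct iterates have gradient norm above $\varepsilon$. It does rely on the radius being enlarged, as Algorithm 1 prescribes. For variants where enlargement is optional, the proof of Theorem 3 still gives the limit, since it never uses that rule. Neither argument addresses the superlinear local convergence of RTR-FD observed in [3].
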